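\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Approximating Multiobjective Minimization Problems\\ by Rotating an Ordering Cone: Smaller Cones Can Be Worse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rotate an ordering cone through all positions in which it contains the Pareto cone, and collect the solutions that are optimal in some position. For biobjective minimization problems, the approximation guarantee of this set is known to improve steadily as the cone shrinks towards the Pareto cone. We show that, with many objectives, shrinking the cone can make the guarantee worse by an unbounded factor.

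For the cone in $\R^p$ whose $p$ facets meet at a common angle $\gamma\in(\frac\pi2,\pi)$, we determine the guarantee up to an absolute constant factor, for all $p$ and $\gamma$. For each fixed angle it is bounded independently of $p$, whereas supported solutions only achieve the factor $p$. For $\gamma=\frac\pi2+\delta$ and sufficiently large $p$, however, it equals $(\frac12+o(1))\ln(1/\delta)/\ln\ln(1/\delta)$ as $\delta\to0$, although the Pareto cone itself has guarantee~$1$.
\end{abstract}

\section{Introduction}

The efficient set of a multiobjective optimization problem is often too large to be useful. One remedy is to enlarge the ordering cone, so that fewer solutions remain optimal. Another is to settle for a set that matches every solution up to a common factor in all objectives. The first remedy can be judged by the standard of the second: how large a factor is lost when the cone is enlarged?

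For two objectives, Herzel, Helfrich, Ruzika, and Thielen~\cite{HHRT} give a complete answer. A larger cone in one fixed position provides no guarantee. If a cone of inner angle $\gamma$ is rotated through all positions in which it contains the Pareto cone, then the resulting \emph{$\gamma$-supported} solutions form a $(1+\tan(\frac\gamma2-\frac\pi4))$-approximation. Thus the angle works like a dial. Turning it from $\pi$ down to $\frac\pi2$ admits more and more solutions and lowers the factor from $2$ to $1$.

We ask whether rotating a cone that is closer to the Pareto cone always gives a better approximation. We study this for the simplicial cones in which any two facets meet at the same angle. They connect the Pareto cone to a half-space in every dimension, and in the plane they are the cones of~\cite{HHRT}. The answer is negative, and we determine the size of the effect.

\subsection{Related Work}

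Dominance cones go back to Yu~\cite{Yu}, and the general theory of multiplicative approximation to Papadimitriou and Yannakakis~\cite{PY}. Vanderpooten et al.~\cite{VWW} combine the two and transfer approximations from smaller to larger cones. In their symmetric position, the cones studied here are described by a matrix with unit diagonal and constant off-diagonal entries. In this form they are used for representing the nondominated set; see Weuste and Stiglmayr~\cite{WS} and the references there. Matrices with equiangular columns are studied in~\cite{SR}.

For half-spaces, i.e., for weighted sums, results of Gla{\ss}er et al.~\cite{GRSW} imply that the supported solutions of a $p$-objective minimization problem form a $p$-approximation. Bazgan et al.~\cite{BRTV} show that this factor is best possible. Helfrich et al.~\cite{HeHRT} bound the approximation quality of general scalarizations in terms of their level sets.

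The closest work is~\cite{HHRT}. Besides solving the planar case, it proposes the extension to more objectives and points out that a general polyhedral cone has no canonical inner angle. We keep the shape of the cone fixed and only rotate it. We know of no published bound for such a family with $p\ge3$ and $\frac\pi2<\gamma<\pi$, nor of any discussion of monotonicity in this setting. Our reduction to a matrix problem (Proposition~\ref{prop:reduction}) adapts the coordinatewise estimate and the tightness example of~\cite{HHRT}. The telescoping trace in Lemma~\ref{lem:flow} is inspired by the flow, or index, of a banded unitary matrix~\cite{Kitaev,GNVW}, although no result of that theory is used.

\subsection{Our Contribution}

Let $\beta_p(\gamma)$ be the best guarantee obtained by rotating the cone of angle $\gamma$ in $\R^p$. Our main result (Theorem~\ref{thm:main}) determines $\beta_p(\gamma)$ up to an absolute constant factor for all $p$ and $\gamma$, and gives the leading constant in several ranges. It has two main consequences.

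First, every fixed angle $\gamma<\pi$ gives a guarantee that is independent of the number of objectives. For example, $\gamma=\arccos(-\frac34)\approx138.6^\circ$ gives the factor $1+\sqrt3$ for all $p\ge6$, and this is the exact limit as $p\to\infty$.

Second, cones whose angle is barely above $90^\circ$ can be far worse:
\[
\beta_p\Bigl(\frac\pi2+\frac1{\sqrt p}\Bigr)=\Bigl(\frac14+o(1)\Bigr)\frac{\ln p}{\ln\ln p}.
\]
The instances that show this have only $p+1$ solutions. The work lies in proving that no rotation of the cone handles them, and in constructing rotations that match the bound on every instance.

\section{Preliminaries}

We write $\leqq$ for the componentwise order, $e_j$ for the unit vectors, $\one$ for the all-ones vector, $I$ for the identity matrix, and $J=\one\one^\top$. The Euclidean norm is $\|\cdot\|$, and $\hat u=u/\|u\|$. A matrix is \emph{nonnegative} if all its entries are. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The rows of a matrix $W$ are denoted by $w_i$ and treated as column vectors.

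\subsection{Multiobjective Optimization and Approximation}

An instance of a $p$-objective minimization problem, $p\ge2$, consists of a set $X$ and a map $f\colon X\to\R^p$ such that $f(X)$ is compact and all objective values are positive. Let $C$ be a pointed closed convex cone that contains the Pareto cone $\R^p_\geqq$. A solution $x$ is \emph{optimal with respect to $C$} if there is no $x'\in X$ with $f(x)-f(x')\in C\setminus\{0\}$. A set $X'\subseteq X$ is an \emph{$\alpha$-approximation with respect to $C$} if, for each $x\in X$, some $x'\in X'$ satisfies $\alpha f(x)-f(x')\in C$. If no cone is named, $C=\R^p_\geqq$ is meant.

\subsection{Regular Cones and Their Rotations}

For $\gamma\in(\frac\pi2,\pi)$, a \emph{regular cone of inner angle $\gamma$} is a polyhedral cone in $\R^p$ with $p$ facets, any two of which enclose the angle $\gamma$. Equivalently, any two of its inner normals enclose the angle $\pi-\gamma$. It is convenient to replace the angle by
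\[
t=t(\gamma):=\frac{1+\cos\gamma}{-\cos\gamma}\in(0,\infty).
\]
We have $t\sim(\gamma-\frac\pi2)^{-1}$ as $\gamma\to\frac\pi2$, and $t\sim\frac12(\pi-\gamma)^2$ as $\gamma\to\pi$.

\begin{definition}
A \emph{$t$-matrix} is a nonnegative square matrix $W$ with $WW^\top=I+J/t$.
\end{definition}

The angle between two rows of a $t$-matrix has cosine $1/(t+1)=-\cos\gamma$. Hence the regular cones of inner angle $\gamma$ that contain $\R^p_\geqq$ are exactly the cones $C_W=\{z:Wz\geqq0\}$ for $t$-matrices $W$ of order $p$. Any two such matrices differ by an orthogonal right factor, and exchanging two rows does not change the cone. So these cones are the admissible rotations of a single cone. The $t$-matrices of order $n$ form a compact set, which contains
\begin{equation}\label{eq:root}
I+\bigl(\sqrt{1+n/t}-1\bigr)J/n .
\end{equation}

\begin{definition}
A solution is \emph{$\gamma$-supported} if it is optimal with respect to $C_W$ for some $t$-matrix $W$. We let $\beta_p(\gamma)$ be the infimum of all $\beta\ge1$ such that the $\gamma$-supported solutions form a $\beta$-approximation in every $p$-objective instance.
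\end{definition}

For $p=2$, this is the notion of $\gamma$-supportedness introduced in~\cite{HHRT}.

\subsection{Reduction to a Matrix Problem}

\begin{definition}
Let $y\in\R^p$ be positive and $\beta\ge1$. Row $i$ of a $t$-matrix $W$ \emph{controls} objective $j$ (with factor $\beta$) if $\ip{w_i}{y}\le\beta W_{ij}y_j$. We say that $W$ \emph{$\beta$-covers} $y$ if every objective is controlled by some row.
\end{definition}

A row may control several objectives, or none.

\begin{proposition}\label{prop:reduction}
The $\gamma$-supported solutions form a $\beta$-approximation in every instance if and only if every positive $y\in\R^p$ is $\beta$-covered by some $t$-matrix. In that case, any set that is an $\alpha$-approximation with respect to all cones $C_W$ is an $\alpha\beta$-approximation.
\end{proposition}

\begin{proof}
Let $W$ $\beta$-cover $y=f(x)$, and let $Wf(x')\leqq\alpha Wy$. If row $i$ controls $j$, then $W_{ij}>0$ and
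\[
W_{ij}f_j(x')\le\ip{w_i}{f(x')}\le\alpha\ip{w_i}{y}\le\alpha\beta W_{ij}y_j .
\]
Thus $f(x')\leqq\alpha\beta y$, which proves the last claim. It also proves sufficiency, because a minimizer of $\one^\top Wf(x')$ subject to $Wf(x')\leqq Wy$ is optimal with respect to $C_W$.

Conversely, suppose that no $t$-matrix $\beta$-covers $y$. Then $\max_j\min_i(\ip{w_i}{y}-\beta W_{ij}y_j)$ has a positive minimum over all $t$-matrices. Put $z^j=\beta y_je_j+\varepsilon\one$. For sufficiently small $\varepsilon>0$, every $t$-matrix $W$ satisfies $Wz^j<Wy$ componentwise for some $j$. In the instance with $f(X)=\{y,z^1,\dots,z^p\}$, the solution with image $y$ is therefore not $\gamma$-supported, and no $z^j$ satisfies $z^j\leqq\beta y$.
\end{proof}

\section{Structural Results}\label{sec:upper}

This section constructs good rotations. We first show that rotating a regular cone is never worse than using weighted sums. The nonnegativity argument is a classical one for roots of $M$-matrices and their inverses (cf.~\cite{Ando}).

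\begin{proposition}\label{prop:p}
We have $\beta_p(\gamma)\le p$.
\end{proposition}

\begin{proof}
For $u$ in the standard simplex, let $D=\diag(u)$, and let $S(u)$ be the positive semidefinite square root of $D(I+J/t)D$. If $u$ is positive, then $S(u)^{-2}=D^{-1}(I-J/(t+p))D^{-1}$ has nonpositive off-diagonal entries. With $\lambda$ its largest eigenvalue, it equals $\lambda(I-N)$ for a nonnegative matrix $N$ of spectral radius less than $1$. The binomial series shows that $S(u)=\lambda^{-1/2}(I-N)^{-1/2}$ is nonnegative. By continuity, this holds on the whole simplex.

If $u_j=0$, then row $j$ of $S(u)$ vanishes. So $u\mapsto S(u)\one/\|S(u)\one\|_1$ is a continuous self-map of the simplex that maps each face into itself. By a standard consequence of Brouwer's theorem, it is surjective. Given a positive $y$, choose $u$ such that $(S(u)\one)_j\,y_j$ does not depend on $j$. Then $u$ is positive, $W=D^{-1}S(u)$ is a $t$-matrix, and $W^\top u=S(u)\one$. For each $j$, we obtain $\sum_iu_i\ip{w_i}{y}=p\sum_iu_iW_{ij}y_j$. Hence some row controls $j$ with factor $p$.
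\end{proof}

To cover $y=\one$, it suffices to have a large diagonal and small row sums. The symmetric matrix~\eqref{eq:root} has row sums $\sqrt{1+n/t}$. The next lemma does much better. It groups the coordinates into blocks whose sizes grow by a factor of about $\rho^2$, and tilts the rows of each block towards the next block. The proof is in Appendix~A.

\begin{lemma}\label{lem:flat}
Let $t\ge1$, and let $n\ge1$ and $\rho\ge12$ be integers. There is a $t$-matrix of order $n$ with diagonal entries at least $1$ and row sums at most $4\rho+\lambda_\rho\ln(1+n/t)$, where $\lambda_\rho=(1+8/\rho)/(2\ln\rho)$.
\end{lemma}

Put $\ell(s)=\ln s/\ln\ln s$ for $s\ge16$ and $\ell(s)=1$ for $0<s<16$. Define the increasing function
\[
\Phi(s):=\min\bigl\{16\rho/\varepsilon+(1+\varepsilon)\lambda_\rho\ln(1+s):\ \rho\in\mathbb Z,\ \rho\ge12,\ 0<\varepsilon\le1\bigr\}.
\]
The choice $\varepsilon=1/\ln\ln s$ and $\rho=\lfloor\ln s/(\ln\ln s)^3\rfloor$ for large $s$ gives
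\begin{equation}\label{eq:Phi}
\Phi(s)\le(\tfrac12+o(1))\,\ell(s)\quad(s\to\infty),\qquad\text{and hence}\quad\Phi(s)=O(\ell(s))\text{ for all }s>0 .
\end{equation}
We now pass from $\one$ to an arbitrary vector $y$.

\begin{lemma}\label{lem:stack}
Let $t\ge1$, and let $y\in\R^n$ be positive. There are a $t$-matrix $W$ of order $n$ and a vector $g\geqq0$ such that, for all $i$,
\begin{gather*}
W_{ii}\ge1,\qquad \ip{w_i}{y}\le\Phi(n/t)\,y_i,\qquad\ip gy\le\Phi(n/t)\max_jy_j,\\
\ip{g}{w_i}=\frac1t,\qquad\|g\|^2=\frac1t-\frac1{t+n}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\rho$ and $\varepsilon$ attain $\Phi(n/t)$, and scale $y$ so that $\min_jy_j=1$. For $k\ge0$, put
\[
B_k=\{j:(1+\varepsilon)^k\le y_j<(1+\varepsilon)^{k+1}\},\qquad t_k=t+|B_0|+\dots+|B_{k-1}|.
\]
On each nonempty set $B_k$ of coordinates, take a $t_k$-matrix from Lemma~\ref{lem:flat}, and extend its rows $u_i$, $i\in B_k$, by zeros. The vector $g_k=\sum_{i\in B_k}u_i/t_{k+1}$ satisfies $\ip{g_k}{u_i}=1/t_k$ for $i\in B_k$ and $\|g_k\|^2=1/t_k-1/t_{k+1}$. Define
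\[
w_i=g_0+\dots+g_{k-1}+u_i\quad(i\in B_k),\qquad g=\sum_kg_k .
\]
The required inner products follow by telescoping.

Both $\|g_k\|_1$ and $\|u_i\|_1$, $i\in B_k$, are at most $4\rho+\lambda_\rho\ln(t_{k+1}/t_k)$. Hence, for $i\in B_k$,
\[
\frac{\ip{w_i}{y}}{y_i}\le\sum_{l=0}^k(1+\varepsilon)^{l+1-k}\Bigl(4\rho+\lambda_\rho\ln\frac{t_{l+1}}{t_l}\Bigr)\le\frac{16\rho}{\varepsilon}+(1+\varepsilon)\lambda_\rho\ln\Bigl(1+\frac nt\Bigr).
\]
The same sum for the last nonempty class bounds $\ip gy/\max_jy_j$.
\end{proof}

This bound grows with the dimension. The growth can be stopped by letting one row control two objectives. This frees another row from controlling anything, and all remaining objectives can then be handled at once.

\begin{lemma}\label{lem:complete}
Let $w_1,\dots,w_N,h\in\R^p_\geqq$ be supported on the first $N+1$ coordinates, with $\ip{w_i}{w_k}=\delta_{ik}+1/t$ and $\ip{w_i}{h}=\|h\|^2=1/t$. If $p+t\ge(N+1+t)^2$, then some $t$-matrix of order $p$ has $w_1,\dots,w_N$ and $h+e_{N+2},\dots,h+e_p$ among its rows.
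\end{lemma}

\begin{proof}
Subtracting $h$ from the $p-1$ listed vectors gives an orthonormal system that is orthogonal to $h$. Let $z$ be its sum, let $\zeta=1/(\sqrt{p+t}-1)$, and put $w=(1-\zeta t)h+\zeta z$. The inner product of $w$ with each listed vector is $(1-\zeta t)/t+\zeta=1/t$, and
\[
\|w\|^2=1/t-2\zeta+\zeta^2(p+t-1)=1+1/t .
\]
Finally, $w=(1-\zeta(t+N))h+\zeta\sum_{i\le N}w_i+\zeta\sum_{j\ge N+2}e_j$ is nonnegative by the assumption on $p$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\gamma\in(\frac\pi2,\pi)$ and $t=t(\gamma)$.
\begin{enumerate}[(i)]
\item If $t\ge1$, then $\beta_p(\gamma)\le\Phi(p/t)$.
\item If $p\ge(t+2)^4$, then $\beta_p(\gamma)\le1+2/\sqrt t+\Phi(t+1)$.
\item If $t\le\frac13$ and $p\ge6$, then $\beta_p(\gamma)\le1+1/\sqrt t$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:reduction}, we have to cover a given positive $y$, and we may assume that $y_1\le\dots\le y_p$. Part (i) is immediate from Lemma~\ref{lem:stack}.

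(ii) Let $u=\cos\varphi\,e_1+\sin\varphi\,e_2$ and $u'=-\sin\varphi\,e_1+\cos\varphi\,e_2$, where $\varphi=\arctan(y_1/y_2)\le\frac\pi4$. The row $w_1=\sqrt{1+1/t}\,u$ controls the first two objectives with factor $2\le\Phi(t+1)$. Let $n=\lceil t^2\rceil$. Apply Lemma~\ref{lem:stack} with parameter $t+1$ to the coordinates $3,\dots,n+2$, obtaining rows $w'_1,\dots,w'_n$ and a vector $g$. Put
\[
w_{i+1}=\frac{u}{\sqrt{t(t+1)}}+w_i'\quad(1\le i\le n),\qquad h=\frac{u}{\sqrt{t(t+1)}}+\frac{u'}{\sqrt{t+1+n}}+g .
\]
Since $\frac1{t(t+1)}+\frac1{t+1}=\frac1t$, these vectors have the inner products required in Lemma~\ref{lem:complete} with $N=n+1$. We have $h\geqq0$ because $\sin\varphi\le\cos\varphi$ and $t+1+n\ge t(t+1)$. Moreover, $N+1+t\le(t+2)^2$, so the lemma applies.

In $h$ and in each $w_{i+1}$, the first two coordinates sum to at most $2/\sqrt t$. Also, $n/(t+1)\le t+1$. As $y$ is sorted, $w_{i+1}$ controls objective $i+2$, and $h+e_j$ controls objective $j\ge n+3$, with the claimed factor.

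(iii) Let $a=1/\sqrt t\ge\sqrt3$ and $q=y_2/y_1$. We use Lemma~\ref{lem:complete} with $N=1$, which is possible since $p\ge4+3t+t^2$. It asks for vectors $w_1,h\in\R^2_\geqq$ of lengths $\sqrt{1+a^2}$ and $a$ that enclose the angle $\arctan(1/a)\le\frac\pi6$. It suffices that $w_1$ controls the first two objectives with factor $1+a$ and that $\ip hy\le ay_2$.

If $q\le a^2$, then $h=ae_1$ and $w_1=ae_1+e_2$ have these properties. If $q>a^2$, give $w_1$ the polar angle $\varphi=\arctan(1/(qa))<\frac\pi{12}$. It then controls the first two objectives with factors $1+1/a$ and $1+a$. Give $h$ the polar angle $\theta=\varphi+\arctan(1/a)<\frac\pi4$. Then $\ip hy\le ay_2(\frac13\cos\theta+\sin\theta)\le ay_2\cdot\frac4{3\sqrt2}<ay_2$.
\end{proof}

\section{Tightness Results}\label{sec:lower}

All lower bounds use $y=\one$. Suppose that a $t$-matrix $W$ of order $p$ $\beta$-covers $\one$. For each objective $j$, fix a row $\sigma(j)$ that controls it. Let $R$ be the image of $\sigma$, let $N=|R|$, and let $c$ be the mean of the rows in $R$. Rows outside $R$ are called \emph{idle}. For $i=\sigma(j)$, we have
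\begin{equation}\label{eq:basic}
\sqrt{1+1/t}\le\|w_i\|_1\le\beta W_{ij}\le\beta\sqrt{1+1/t},
\end{equation}
and for $i,k\in R$, we have
\begin{equation}\label{eq:center}
\ip{w_i}{c}=\|c\|^2=1/t+1/N,\qquad\ip{w_i-c}{w_k-c}=\delta_{ik}-1/N .
\end{equation}

\subsection{Wide Cones}

\begin{proposition}\label{prop:wide}
We have $\beta_p(\gamma)\ge(1/p+\sqrt{2t})^{-1}$. For fixed $\gamma$, we have $\liminf_{p\to\infty}\beta_p(\gamma)\ge1+1/\sqrt t$.
\end{proposition}

\begin{proof}
Let $k\in R$ minimize $s=\|w_k\|_1$, and choose $j$ with $W_{kj}\le s/p$. Distinct rows have distance $\sqrt2$, so $s/\beta\le W_{\sigma(j)j}\le s/p+\sqrt2$. Since $s\ge1/\sqrt t$, the first claim follows.

For the second, let $\beta$ stay bounded as $p\to\infty$. By~\eqref{eq:basic}, some $j$ has $c_j=O(1/p)$. For $i=\sigma(j)$, \eqref{eq:center} gives $W_{ij}\le1+c_j$. Hence
\[
\beta\ge\frac{\|w_i\|_1}{W_{ij}}\ge1+\sqrt{\frac{1+1/t}{W_{ij}^2}-1}\ge1+\frac1{\sqrt t}-o(1).\qedhere
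\]
\end{proof}

\subsection{Cones Close to the Pareto Cone}\label{sec:narrow}

Put
\[
\Lambda:=\min\{t,\,p/t\},\qquad b:=\ell(\Lambda).
\]
In this subsection and in Appendix~B, we consider an arbitrary sequence of data $(p,t,W,\beta)$ as above with $\Lambda\to\infty$ and $\beta\le b$. Inequalities are meant for sufficiently large $\Lambda$. Note that $b=o(\ln t)$, that every fixed power of $b$ is $\Lambda^{o(1)}$, and that $p\ge t\ge\Lambda$.

Our goal is to prove $\beta\ge(\frac12-o(1))b$. The idea is as follows. The orthogonal factor of $W$ maps a concentrated vector to the flat vector $\one/\sqrt p$. Small row sums allow it to spread a vector by a factor of only about $b^2$ per application, which forces about $\ln\Lambda/(2\ln b)$ of its eigenvalues away from $1$. Nonnegativity of $W$ makes each of them cost, on average, one unit of row sum. We make this precise by estimating one trace from above and from below.

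Let $\Gamma_i=\sigma^{-1}(i)$, and let $v_i$ be $w_i$ with all entries outside $\Gamma_i$ set to zero. From~\eqref{eq:basic} and $\ip{w_k}{w_{\sigma(j)}}=1/t$ for $k\ne\sigma(j)$, we obtain
\begin{equation}\label{eq:entries}
W_{\sigma(j)j}\ge\frac1b,\qquad W_{kj}\le\frac bt\ \ (k\ne\sigma(j)),\qquad|\Gamma_i|\le b,\qquad\|w_i\|_1\le\beta+o(1)\le2b\ \ (i\in R).
\end{equation}
For nonempty $S\subseteq R$, define $\eta(S)=\frac1{|S|}\sum_{i\in S}\max\{1-\|v_i\|^2,0\}$. Let $d=p-N$ be the number of idle rows. The following lemma is proved in Appendix~B.

\begin{lemma}\label{lem:structure}
Uniformly in $S$, we have $\eta(S)=O(b^3t^{-1/2}|S|^{-1/6})$. Moreover, $d=O(b^4)$.
\end{lemma}

Let $E$ be the union of all $\Gamma_i$ with at least two elements. Since $\sum_{i\in R}(|\Gamma_i|-1)=d$, we have $|E|\le2d$. Reorder the rows so that $\sigma(j)=j$ for $j\notin E$. Then $E$ contains $\sigma(E)$ and the indices of all idle rows.

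Let $m$ be the mean of \emph{all} rows. Then $\ip{w_i}{m}=\|m\|^2=1/t+1/p$ for all $i$. An idle row has sum at most $\sqrt{2p}$. So~\eqref{eq:entries} and Lemma~\ref{lem:structure} give
\begin{equation}\label{eq:m}
m_j\le2b/t\ \text{ for all }j,\qquad\|m\|_1\le\beta+o(1)\le2b .
\end{equation}
The matrix
\[
U:=(I+J/t)^{-1/2}W=W-\bigl(1-(1+p/t)^{-1/2}\bigr)\one m^\top
\]
is orthogonal and satisfies
\begin{equation}\label{eq:U}
U\hat m=\frac{\one}{\sqrt p},\qquad U_{ij}\ge W_{ij}-m_j,\qquad|U_{ij}|\le\frac{2b}t\ \ (i\ne\sigma(j)),\qquad\sum_j|U_{ij}|\le4b\ \ (i\notin E).
\end{equation}
Let $P=I-\frac12(U+U^\top)$, so that $0\preceq P\preceq2I$. Let $\Pi$ be the projection onto the coordinates outside $E$, and let $P_0=\Pi P\Pi$.

In what follows, to \emph{split a list dyadically} means to cut it into consecutive blocks of sizes $1,2,4,\dots$, numbered from $0$, of which the last may be incomplete.

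\begin{lemma}\label{lem:kyfan}
If $q=O(b)$, then the $q$ largest eigenvalues of $P_0$ sum to at most $\beta+o(b)$.
\end{lemma}

\begin{proof}
We may assume that these eigenvalues $\lambda_1,\dots,\lambda_q$ are positive. Let the columns of $V\in\R^{p\times q}$ be corresponding orthonormal eigenvectors. The rows $V_j$ have norm at most $1$ and vanish for $j\in E$. Sort the indices outside $E$ by decreasing $\|V_j\|$, and split the list dyadically. If $r_s$ is the largest norm in block $s$, then comparison with the preceding block gives $\sum_s2^sr_s^2\le1+2q\le3q$.

Fix $\zeta\in(0,1)$ and put $K=(3/\zeta)^q$. As $b=o(\ln t)$, we have $K=t^{o(1)}$. A ball of radius $r_s$ in $\R^q$ can be covered by at most $K$ balls of radius $\zeta r_s$. Partition block $s$ accordingly into at most $K$ classes, and keep the classes with at least $\zeta^22^s/K$ elements. Replace $V_j$ by the center of its ball if its class is kept, and by $0$ otherwise. This changes $V$ by at most $2\zeta^2\sum_s2^sr_s^2\le6\zeta^2q$ in squared Frobenius norm.

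Let $Q$ be the orthogonal projection onto the span of the indicator vectors of the kept classes. We have just shown that $\|(I-Q)V\|_F^2\le6\zeta^2q$. Since $P_0\succeq V\diag(\lambda)V^\top$ and $\lambda_i\le2$, it follows that
\[
\tr(QP_0)\ge\lambda_1+\dots+\lambda_q-12\zeta^2q .
\]
On the other hand, by~\eqref{eq:U} and the nonnegativity of $W$, a kept class $S$ contributes
\[
1-\frac1{|S|}\sum_{i,j\in S}U_{ij}\le\frac1{|S|}\sum_{j\in S}(1-W_{jj})+\sum_{j\in S}m_j\le\eta(S)+\sum_{j\in S}m_j
\]
to $\tr(QP_0)$. By Lemma~\ref{lem:structure}, the terms $\eta(S)$ sum to at most
\[
O(b^3t^{-1/2})\cdot K\sum_{s\ge0}\bigl(K/(\zeta^22^s)\bigr)^{1/6}=o(1).
\]
With~\eqref{eq:m}, we obtain $\sum_i\lambda_i\le\beta+o(1)+12\zeta^2q$. As $\zeta$ was arbitrary, the claim follows.
\end{proof}

Fix $\varepsilon\in(0,1)$. Let $G$ arise from $P$ by replacing each eigenvalue $\lambda$ by $\max\{\lambda-\varepsilon,0\}$. Then $G$ commutes with $U$, and we have $G\succeq0$ and $P-\varepsilon I\preceq G\preceq P$.

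\begin{lemma}\label{lem:traceupper}
We have $|E|\le4b$ and $\tr(\Pi G)\le\beta+o(b)$.
\end{lemma}

\begin{proof}
For an idle row $k$, let $z_k=U^\top e_k$. These vectors are orthonormal, and their entries have absolute value at most $2b/t$. Hence $\ip{z_k}{Pz_k}=1-U_{kk}=1-o(1)$. As $|E|=O(b^4)$, we also have $\|z_k-\Pi z_k\|=o(1)$, so $\ip{z_k}{P_0z_k}=1-o(1)$, uniformly in $k$. If $d>2b$, then the $\lceil2b\rceil$ largest eigenvalues of $P_0$ would sum to at least $(2-o(1))b$ by Ky Fan's maximum principle. This contradicts Lemma~\ref{lem:kyfan}. Therefore $|E|\le2d\le4b$.

Lemma~\ref{lem:kyfan} also shows that $P_0$ has at most $2b/\varepsilon$ eigenvalues above $\varepsilon$. By interlacing, $G$ has rank at most $2b/\varepsilon+|E|=O(b)$. Since $0\preceq\Pi G\Pi\preceq P_0$, a further application of Lemma~\ref{lem:kyfan} bounds $\tr(\Pi G)=\tr(\Pi G\Pi)$.
\end{proof}

\begin{lemma}\label{lem:flow}
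We have $\tr(\Pi G)\ge(1-\varepsilon-o(1))\,b/2$.
\end{lemma}

\begin{proof}
We first find a diagonal matrix that $U$ distorts only moderately. Let $T_{ij}=|U_{ij}|$ for $i,j\notin E$, and $T_{ij}=0$ otherwise. Define
\[
\mu=\sum_{s\ge0}\Bigl(\frac{T^\top}{8b}\Bigr)^s\Pi m .
\]
The row sums of $T$ are at most $4b$. So the series converges and $\|\mu\|_1\le2\|m\|_1\le4b$. Moreover, $\mu\geqq\Pi m$, $T^\top\mu\leqq8b\mu$, and $\mu$ vanishes on $E$. For $i\notin E$ and $z\in\R^p$, the Cauchy--Schwarz inequality and~\eqref{eq:U} give
\[
(Uz)_i^2\le8b\sum_jT_{ij}z_j^2+2|E|\,(2b/t)^2\|z\|^2 .
\]
Multiply by $\mu_i$ and sum over $i$. With $r=64b^2$ and $\xi=128b^4/t^2$, this yields $U^\top\diag(\mu)U\preceq r\diag(\mu)+\xi I$. Hence
\begin{equation}\label{eq:distort}
U^\top DU\preceq rD\qquad\text{for }D:=\diag(\mu)+\xi I .
\end{equation}

Let $\tau=tb^2$ and $L=\lfloor\ln(\Lambda/b^8)/\ln r\rfloor$. Since $\ln r=(2+o(1))\ln\ln\Lambda$, we have
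\begin{equation}\label{eq:L}
L=(\tfrac12+o(1))\,b,\qquad\tau r^L\le t\Lambda/b^6=\min\{t^2,p\}/b^6 .
\end{equation}
Define
\[
H_s=I-(I+\tau r^sD)^{-1}\quad(0\le s\le L),\qquad Z_s=H_{s+1}-U^\top H_sU\quad(0\le s<L).
\]
The matrices $H_s$ are diagonal, with $0\preceq H_s\preceq I$ and $H_s\preceq\tau r^LD$. Inversion reverses the order of positive definite matrices, so~\eqref{eq:distort} gives $0\preceq Z_s\preceq I$.

Next we show that every $Z_s$ almost fixes $\hat m$. Using $\hat m_j^2\le tm_j^2$ and $D_{jj}\ge m_j$ for $j\notin E$, we find
\[
\ip{\hat m}{(I-H_{s+1})\hat m}\le t\,|E|\,(2b/t)^2+t\|m\|_1/\tau=o(1).
\]
Using $U\hat m=\one/\sqrt p$ and~\eqref{eq:L}, we find
\[
\ip{U\hat m}{H_sU\hat m}=\frac{\tr H_s}p\le\tau r^L\Bigl(\frac{4b}p+\xi\Bigr)=O(b^{-2}).
\]
Thus $\|\hat m-Z_s\hat m\|^2\le\ip{\hat m}{(I-Z_s)\hat m}=o(1)$, uniformly in $s$. In addition, $0\le\ip{\hat m}{U\hat m}\le2b\sqrt{t/p}=o(1)$. Since $Z_s\succeq Z_s^2\succeq Z_s\hat m\hat m^\top Z_s$, we conclude that
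\[
\tr(GZ_s)\ge\ip{Z_s\hat m}{GZ_s\hat m}\ge\ip{\hat m}{P\hat m}-\varepsilon-o(1)=1-\varepsilon-o(1).
\]

Finally, $G$ commutes with $U$, so $\tr(GZ_s)=\tr(GH_{s+1})-\tr(GH_s)$. Summing over $s$ gives
\[
L(1-\varepsilon-o(1))\le\tr(GH_L)\le\tr(\Pi G)+2|E|\,\tau r^L\xi=\tr(\Pi G)+O(1/b).\qedhere
\]
\end{proof}

The number $\varepsilon$ and the sequence were arbitrary. Lemmas~\ref{lem:traceupper} and~\ref{lem:flow} and Proposition~\ref{prop:reduction} therefore prove the following bound.

\begin{proposition}\label{prop:narrow}
As $\Lambda\to\infty$, we have $\beta_p(\gamma)\ge(\frac12-o(1))\,\ell(\Lambda)$, uniformly in $p$ and $\gamma$.
\end{proposition}

\subsection{The Approximation Guarantee}

The upper and lower bounds combine to give the main result.

\begin{theorem}\label{thm:main}
Let $p\ge2$, $\gamma\in(\frac\pi2,\pi)$, $t=(1+\cos\gamma)/(-\cos\gamma)$, and $\Lambda=\min\{t,p/t\}$.
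\begin{enumerate}[(i)]
\item With absolute implied constants,
\[
\beta_p(\gamma)=\Theta\bigl(\min\{p,\,1/\sqrt t\}+\ell(\Lambda)\bigr).
\]
\item If $\Lambda\to\infty$ while $p\le2t^2$ or $p\ge(t+2)^4$, then
\[
\beta_p(\gamma)=\Bigl(\frac12+o(1)\Bigr)\frac{\ln\Lambda}{\ln\ln\Lambda}.
\]
\item If $\cos\gamma\le-\frac34$, then $\displaystyle\sup_{p\ge6}\beta_p(\gamma)=\lim_{p\to\infty}\beta_p(\gamma)=1+\sqrt{\frac{-\cos\gamma}{1+\cos\gamma}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds follow from Propositions~\ref{prop:wide} and~\ref{prop:narrow}, together with $\beta_p(\gamma)\ge1$ when $\Lambda$ is bounded.

For the upper bound in (i), first let $t<1$. Then $\beta_p(\gamma)\le p$ by Proposition~\ref{prop:p}, and $\beta_p(\gamma)=O(1/\sqrt t)$ for $p\ge81$ by Theorem~\ref{thm:upper}(ii). Now let $t\ge1$. If $p\ge(t+2)^4$, then $\Lambda=t$, and Theorem~\ref{thm:upper}(ii) gives $\beta_p(\gamma)\le3+\Phi(\Lambda+1)$. Otherwise $p/t\le\max\{\Lambda,81\Lambda^3\}$, and we use $\beta_p(\gamma)\le\Phi(p/t)$. In both cases, \eqref{eq:Phi} gives $O(\ell(\Lambda))$.

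The same two estimates prove the upper bound in (ii), since $p\le2t^2$ implies $p/t\le2\Lambda$. The upper bound in (iii) is Theorem~\ref{thm:upper}(iii).
\end{proof}

For $\gamma=\frac\pi2+\delta$, we have $t=1/\sin\delta-1$. This gives the statements of the introduction.

\begin{corollary}\label{cor:main}
For every fixed $\gamma\in(\frac\pi2,\pi)$, we have $\sup_p\beta_p(\gamma)<\infty$. On the other hand,
\[
\beta_p\Bigl(\frac\pi2+\delta\Bigr)=\Bigl(\frac12+o(1)\Bigr)\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}\quad\text{as }\delta\to0,\text{ uniformly in }p\ge2\delta^{-4},
\]
and $\beta_p(\frac\pi2+p^{-1/2})=(\frac14+o(1))\ln p/\ln\ln p$ as $p\to\infty$. In particular, the ratio $\beta_p(\gamma_1)/\beta_p(\gamma_2)$ is unbounded over all $p$ and $\gamma_1<\gamma_2$.
\end{corollary}

\section{Conclusions and Additional Notes}

For large $p$, the guarantee obtained by rotating a regular cone is far from monotone in the angle. It is bounded while $\gamma-\frac\pi2=O(1/p)$, rises to order $\ln p/\ln\ln p$, becomes bounded again for angles away from $\frac\pi2$ and $\pi$, and finally grows like $\min\{p,1/(\pi-\gamma)\}$. In particular, the sets of $\gamma$-supported solutions are not nested as they are in the plane. By Proposition~\ref{prop:reduction}, all upper bounds extend to $\alpha$-approximations with respect to the rotated cones, at the cost of a factor $\alpha$.

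The loss near $\frac\pi2$ is due to the fixed shape. For sorted $y$, the normals $e_1$ and $e_j+e_1/\sqrt t$, $j\ge2$, control all objectives with factor $1+1/\sqrt t$, and any two facets of their cone meet at an angle of at least $\gamma$. That cone is not regular, since its first facet meets the others at a larger angle.

For $2t^2<p<(t+2)^4$ and $t\to\infty$, our bounds differ by a factor of at most $3+o(1)$, and we have not determined the leading constant there. The exact values of $\beta_p(\gamma)$ for small $p\ge3$ also remain open, as does the smallest $p$ for which monotonicity fails. The results concern approximation quality only and make no claim about the complexity of optimizing over the rotated cones.

\section*{Appendix A -- Proof of Lemma~\ref{lem:flat}}

Let $r=\rho^2$. If $n<3t(r+1)$, then the matrix~\eqref{eq:root} has row sums at most $2\rho$, and we are done. Otherwise, let $s_L=1+r+\dots+r^{L-1}$, and choose $L\ge2$ maximal with $\lceil2t\rceil s_L\le n$. Put $n_1=\lfloor n/s_L\rfloor$ and $n_l=n_1r^{l-1}$ for $l<L$, and choose $n_L$ so that $\sum_ln_l=n$. Since $0\le n-n_1s_L<s_L\le2r^{L-1}$, we have
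\[
2t\le n_1\le3t(r+1),\qquad r\le n_{l+1}/n_l\le2r,\qquad L-1\le\frac{\ln(n/t)}{2\ln\rho}.
\]

Let $\kappa=1/(1-3/\rho)\le\frac43$. Define $\nu,m\in\R^L$ by $\nu_l=\sqrt{n_l}$ and $m_l=\kappa/\nu_l$ for $l\ge2$, $\nu_1=\sqrt{n_1}$, and $m_1>0$ such that $\|m\|^2=1/t+1/n$. This is possible, with
\[
m_1^2\ge\frac2{n_1}-\frac{\kappa^2}{n_1(r-1)}\ge\frac{\kappa^2}{n_1}.
\]
Geometric decay shows that $\hat\nu_L\ge\frac23$ and $\hat m_1\ge\frac23$.

If $u\geqq0$ is a unit vector with $u_{l_0}\ge\frac23$, then the vectors
\[
e_k-u_k\,\frac{u+e_{l_0}}{1+u_{l_0}}\qquad(k\ne l_0)
\]
are columns of a Householder reflection and form an orthonormal basis of $u^\perp$. The $l$-th entry of the subtracted vector lies in $[0,\frac32u_ku_l]$. Let $a_1,\dots,a_{L-1}$ be this basis for $(u,l_0)=(\hat\nu,L)$, and let $a'_2,\dots,a'_L$ be this basis for $(\hat m,1)$. Put $F=\sum_{k=1}^{L-1}a_k(a'_{k+1})^\top$. Then $FF^\top=I-\nu\nu^\top/n$ and $Fm=0$. With the convention $\hat\nu_0=\hat m_{L+1}=0$, expanding the products and using $\sum_k\hat\nu_k\hat m_{k+1}\le1$ gives
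\[
-\tfrac32\bigl(\hat\nu_l\hat\nu_{j-1}+\hat m_{l+1}\hat m_j\bigr)\le F_{lj}-\delta_{j,l+1}\le\tfrac94\hat\nu_l\hat m_j .
\]
Each of the three products is at most $\nu_lm_j/\rho$, because, respectively,
\[
\frac{\nu_{j-1}}n\le\frac1{\rho\nu_j}\le\frac{m_j}\rho,\qquad\frac{m_{l+1}}{\|m\|^2}\le\frac{\kappa t}{\rho\nu_l}\le\frac{\nu_l}\rho,\qquad\|\nu\|\,\|m\|=\sqrt{1+n/t}\ge\rho .
\]
Thus $M=F+\nu m^\top$ satisfies $MM^\top=I+\nu\nu^\top/t$ and
\[
(1-3/\rho)\,\nu_lm_j\le M_{lj}-\delta_{j,l+1}\le(1+3/\rho)\,\nu_lm_j .
\]
As $\nu_lm_l\ge\kappa$ for all $l$, the matrix $M-I$ is nonnegative.

Partition the $n$ coordinates into blocks of sizes $n_1,\dots,n_L$. Let the columns of $B\in\R^{n\times L}$ be the normalized indicator vectors of the blocks, so that $B^\top B=I$ and $B\nu=\one$. Put $W=I+B(M-I)B^\top$. Then $W-I$ is nonnegative and
\[
WW^\top=I+B(MM^\top-I)B^\top=I+J/t .
\]
Since $\nu_1m_1\le\sqrt{n_1/t+1}\le2\rho$, a row in block $l$ has sum
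\[
\frac{(M\nu)_l}{\nu_l}\le\sqrt2\,\rho+(1+3/\rho)\bigl(2\rho+\kappa(L-1)\bigr)\le4\rho+(1+8/\rho)(L-1).
\]
The bound on $L-1$ completes the proof.\qed

\section*{Appendix B -- Proof of Lemma~\ref{lem:structure}}

Let $A$ be the matrix with rows $a_i=w_i-c$, $i\in R$. By~\eqref{eq:center}, its operator norm is at most $1$, so all its rows and columns have norm at most $1$. By~\eqref{eq:entries}, we have $N\ge p/b\ge t$, $\|c\|_1\le2b$, and $\|a_i\|_1\le4b$. Together with~\eqref{eq:center}, this gives $c_j\le2b/t$, and hence $A_{\sigma(j)j}\ge1/(2b)$.

\medskip\noindent\emph{The bound on $\eta(S)$.}
By~\eqref{eq:entries}, $\|w_i-v_i\|^2\le2b^2/t$ for $i\in R$, so $\eta(S)\le2b^2/t$. We show that also $\eta(S)=O(b^3|S|^{-1/3})$. The geometric mean of the two bounds then gives the claim.

Put $\omega_i=\sum_j|A_{ij}|c_j$. The triangle inequality, applied to the columns of $A$, gives $\|\omega\|\le\|c\|_1\le2b$. Let $i\in R$ and $k=\sigma(j)\ne i$. Since $a_i,a_k\geqq-c$, we have
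\[
0>\ip{a_i}{a_k}\ge\frac{\max\{A_{ij},0\}}{2b}-\omega_i-\omega_k .
\]
Also, $-A_{ij}\le c_j\le2b\,\omega_k$. Hence $|A_{ij}|\le2b(\omega_i+\omega_{\sigma(j)})$ whenever $j\notin\Gamma_i$.

Let $\theta=|S|^{-1/3}$. There are at most $4b^2/\theta^2$ rows $i$ with $\omega_i>\theta$, and at most $4b^3/\theta^2$ columns $j$ with $\omega_{\sigma(j)}>\theta$. Outside these rows and columns, $|A_{ij}|\le4b\theta$ for $j\notin\Gamma_i$. Therefore
\[
\sum_{i\in S}\sum_{j\notin\Gamma_i}A_{ij}^2\le\frac{8b^3}{\theta^2}+16b^2\theta|S|=O(b^3|S|^{2/3}).
\]
For $j\in\Gamma_i$, we have $0\le A_{ij}\le W_{ij}$. So $\|a_i\|^2=1-1/N$ implies $1-\|v_i\|^2\le1/N+\sum_{j\notin\Gamma_i}A_{ij}^2$. Averaging over $S$ and using $N\ge|S|$ proves the second bound.

\medskip\noindent\emph{The bound on $d$.}
For nonempty $S\subseteq R$, let $v_S=\sum_{i\in S}v_i$ and $a_S=\sum_{i\in S}a_i$. The $v_i$ have disjoint supports, $\|a_S\|^2\le|S|$, and $\ip{v_S}{a_S}\ge\sum_{i\in S}\|v_i\|^2-|S|\ip{v_S}{c}$. Hence $\|v_S-a_S\|^2\le|S|(\eta(S)+2\ip{v_S}{c})$. An idle row $w_k$ is orthogonal to every $a_i$ and has $\|w_k\|^2\le2$. It follows that
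\begin{equation}\label{eq:idle}
\ip{w_k}{v_S}^2\le2|S|\bigl(\eta(S)+2\ip{v_S}{c}\bigr).
\end{equation}

Select $d'=\min\{d,\lfloor t/2\rfloor\}$ idle rows; we may assume $d'\ge1$. Assign each column to a selected row whose entry in that column is largest. For a selected row $k$, let $w'_k$ be $w_k$ with all columns not assigned to $k$ set to zero. Then $\|w_k-w_k'\|^2$ is at most the sum of the inner products of $w_k$ with the other selected rows, which is at most $d'/t\le\frac12$. So $\|w_k'\|^2\ge\frac12$.

Fix a selected row $k$. Put $u_i=\ip{w_k'}{v_i}$ and $R_k=\{i\in R:u_i>0\}$. We have $u_i\le1/t$, and $\sum_iu_i^2\ge1/(2b^2)$ by~\eqref{eq:entries}. Sort $R_k$ by decreasing $u_i$, and split the list dyadically into blocks $S_0,S_1,\dots$. Each value in $S_{s+1}$ is at most the mean over $S_s$. So~\eqref{eq:idle} gives, with $s$ ranging over the complete blocks,
\[
\frac1{2b^2}\le\frac1{t^2}+2\sum_s\frac{\ip{w_k}{v_{S_s}}^2}{|S_s|}\le\frac1{t^2}+4\sum_s\eta(S_s)+8\sum_{i\in R_k}\ip{v_i}{c}.
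\]
By the first part, $\sum_s\eta(S_s)=O(b^3t^{-1/2})=o(b^{-2})$. Therefore $\sum_{i\in R_k}\ip{v_i}{c}\ge1/(32b^2)$.

Each $i$ lies in at most $|\Gamma_i|\le b$ of the sets $R_k$, and $\sum_{i\in R}\ip{v_i}{c}\le2\|c\|_1\le4b$. Summing over the selected rows gives $d'\le128b^4$. Since $b^4=o(t)$, this forces $d=d'\le128b^4$.\qed

\end{document}
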